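\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\ch{ch}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\T}{\mathbb T}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}

\title{Slower-than-power-law relaxation of extended states in Erd\H{o}s--R\'enyi and rounded L\'evy--Rosenzweig--Porter matrices of large mean degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
{\bf We study the return probability in sparse symmetric random matrices with integer entries, taking the size to infinity first. We work in energy windows where the level widths obey an explicit condition. The condition is verified for the bulk of Erd\H{o}s--R\'enyi graphs of large fixed mean degree, and for L\'evy--Rosenzweig--Porter matrices with $1<\mu<2$ and, for example, Gaussian diagonal, rounded to a fine grid. In such windows the disorder- and time-averaged return probability approaches its plateau as $\exp[-\Theta(\sqrt{\ln t})]$, more slowly than any power. The extended states alone obey the same law. For narrow windows around a dense set of energies, they obey it without time averaging. A typical site, in contrast, relaxes at least as fast as a power of time. In the same windows the continuous part of the integrated density of states has modulus of continuity $\exp[-\Theta(\sqrt{\ln(1/\epsilon)})]$.}

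\tableofcontents

\section{Introduction}

Random matrices on tree-like graphs serve as models of relaxation in the Fock space of a disordered interacting system \cite{AGKL}. A basic question is how fast a particle leaves its initial site when the eigenstates are extended. For the Anderson model on random regular graphs, both exponential \cite{TM} and stretched-exponential \cite{Bera,KK} decay have been proposed. Lunkin and Tikhonov \cite{LT} considered the L\'evy--Rosenzweig--Porter (LRP) ensemble with tail index $1<\mu<2$. They traced the late decay to sites of unusually small level width $\gamma$. From $\ln P(\gamma)\sim-\gamma^{-\mu/(2-\mu)}$ they obtained the prediction $\ln R(t)\sim-t^{\mu/2}$.

Small widths are so rare in that model because each site has infinitely many weak decay channels. If the entries are rounded to a grid, only finitely many channels remain, and the matrix becomes a multiple of a sparse integer matrix. The basic example of this class is the adjacency matrix of the Erd\H{o}s--R\'enyi graph, a special case of the sparse ensemble \cite{MF}. Our goal is to find the relaxation law for this class. We show that it is set by arithmetic. A structure of $n$ sites, which has probability exponentially small in $n$, can hold a resonance of width $e^{-\Theta(n^2)}$. Integrality forbids smaller non-zero widths. Under the condition of Section~\ref{sec:cavity}, this gives
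\[
 \ln R(t)\asymp-\sqrt{\ln t},
\]
in the sense made precise in Theorem~\ref{thm:main}.

Earlier rigorous work on these matrices concerns the spectral type. Finitely supported eigenvectors produce a dense set of atoms \cite{KE,CCFST,Salez}. The Erd\H{o}s--R\'enyi density of states has a continuous part when the mean degree exceeds one \cite{BSV}, and an absolutely continuous part when it is large \cite{AB}. Integrality has been used to bound the mass next to an algebraic energy by $O(1/\ln(1/\epsilon))$ \cite{Luck,Veselic}. The survival probability has been studied numerically \cite{PM}. We know of no earlier determination of the relaxation law, or of the modulus of continuity of the continuous part.

Several tools are borrowed. The eigenvalue separation bound is Mahler's discriminant argument \cite{Mahler}. Gaps of order $e^{-n^2}$ are known for integer polynomials \cite{Mignotte} and for non-symmetric integer matrices \cite{ALPS}; our construction uses trees. The $L^q$ criterion for absolute continuity is the one used by Klein \cite{Klein}. The use of phase mismatch between branches in Appendix~\ref{app:two} follows an idea of \cite{KLW}.

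Section~\ref{sec:prelim} defines the model and states the results. Section~\ref{sec:widths} bounds the level widths from below, and Section~\ref{sec:upper} turns these bounds into decay estimates. Section~\ref{sec:lower} constructs the resonances that give the matching lower bounds. Section~\ref{sec:disc} discusses the mechanism and its limits. Three proofs are placed in the Appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}
Let $H=H_D+H_L$ be a symmetric $N\times N$ matrix with independent entries on and above the diagonal. The diagonal entries are copies of an integer random variable $\xi$. An off-diagonal entry is zero with probability $1-c/N$, and otherwise is a copy of a non-zero integer random variable $h$. The mean degree $c$ and the laws of $\xi,h$ do not depend on $N$. We always assume
\begin{equation}\label{eq:moment}
 \E|\xi|^s+\E|h|^s<\infty\quad\text{for some }s>0.
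\end{equation}
We fix values $\xi_*$ and $h_*$ that $\xi$ and $h$ take with positive probability. There are two main examples.

\emph{The Erd\H{o}s--R\'enyi matrix} has $\xi=0$ and $h=1$.

\emph{The rounded LRP matrix} is obtained as follows. Take symmetrically distributed off-diagonal entries with $\Prob(|H_{ij}|\ge u)=h_0^\mu u^{-\mu}/N$ for $u\ge h_0N^{-1/\mu}$, where $1<\mu<2$ and $h_0>0$. Take diagonal entries with a bounded, continuous, everywhere positive density $P_D$ that has a finite moment of positive order. The Gaussian case is the one simulated in \cite{LT}. Multiply the matrix by $\Lambda$ and round each entry towards zero to an integer. Then $c=(\Lambda h_0)^\mu$ and $\Prob(|h|\ge k)=k^{-\mu}$ for $k=1,2,\dots$

The letters $a$ and $C$ denote small and large positive constants, which may change from line to line. They may depend on the ensemble and on the energy window and filter.

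\subsection{Green function and cavity equation}\label{sec:cavity}
The local limit of the matrix is an operator $H$ on a random tree $\T$ with root $o$. Each vertex $x$ has a Poisson$(c)$ set of children $\ch(x)$ and a potential $\xi_x$. The edge from a vertex $y$ to its parent has weight $h_y$. All these variables are independent. We use two standard facts \cite{Bordenave,BCC}. Almost surely, $H$ is essentially self-adjoint on finitely supported vectors. Also, the spectral measure of the $N\times N$ matrix at a given site converges in law to that of $H$ at $o$.

Let $\T_x$ consist of $x$ and its descendants, and let $e_x$ be the basis vector at $x$. For $z=E+i\eta$ with $\eta>0$, put $g_x(z)=\langle e_x,(H|_{\T_x}-z)^{-1}e_x\rangle$. The cavity equation is
\begin{equation}\label{eq:cavity}
 g_x=\frac1{\xi_x-z-\Sigma_x},\qquad \Sigma_x=\sum_{y\in\ch(x)}h_y^2g_y .
\end{equation}
We call $\gamma_x=\im\Sigma_x$ the level width, so that $\im g_x=|g_x|^2(\eta+\gamma_x)$.

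A compact interval $I$ is called \emph{metallic} if $c\ge20$ and, for some $\delta>0$,
\begin{equation}\label{eq:metal}
 \Prob\big(\gamma_o(z)<\delta\big)\le(1+c)^{-4}\qquad\text{for all }z\in I+i(0,1].
\end{equation}

For $\im w>0$ we write $\Phi(w)=(1+|w|^2)/\im w$. This function bounds both $|w|$ and $1/\im w$. It satisfies
\begin{equation}\label{eq:Phi}
 \Phi(-1/w)=\Phi(w),\qquad \Phi(w+w')\le\Phi(w)+\Phi(w'),\qquad \Phi(kw)\le k\,\Phi(w)\quad(k\ge1).
\end{equation}

\subsection{Local density of states and return probability}
The local density of states (LDOS) is the spectral measure $\rho$ of $H$ at $e_o$. The density of states is $\nu=\E\rho$. Their continuous parts are denoted by $\rho^c$ and $\nu^c$.

A \emph{filter} is a compactly supported Lipschitz function $f\not\equiv0$ with $0\le f\le1$. The return probability is
\[
 R_{\rm tot}(t)=\lim_{N\to\infty}\frac1N\sum_j\E\,|\langle j|f(H)e^{-iHt}|j\rangle|^2
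 =\E\Big|\int f(E)e^{-iEt}\rho(dE)\Big|^2 .
\]
It does not tend to zero, because $\rho$ may have atoms. The return probability of the extended states is
\[
 R(t)=\E|A(t)|^2,\qquad A(t)=\int f(E)e^{-iEt}\rho^c(dE).
\]
We write $\overline F(t)=t^{-1}\int_0^\infty e^{-u/t}F(u)\,du$ for the time average, and $R_\infty=\E\sum_Ef(E)^2\rho(\{E\})^2$ for the plateau. Then
\begin{equation}\label{eq:abel}
 \overline R_{\rm tot}(t)-R_\infty=\E\iint_{E\ne E'}\frac{f(E)f(E')\,\rho(dE)\rho(dE')}{1+t^2(E-E')^2}.
\end{equation}
The same formula with $\rho^c$ in place of $\rho$ gives $\overline R(t)$. Hence $\overline R\le\overline R_{\rm tot}-R_\infty$. Up to normalisation, $t\overline R(t)$ is the LDOS correlation function at imaginary frequency $i/t$, the object computed in \cite{LT}.

\subsection{Results}
We write $X(t)=e^{-\Theta(\sqrt{\ln t})}$ if $e^{-C\sqrt{\ln t}}\le X(t)\le e^{-a\sqrt{\ln t}}$ for all large $t$.

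\begin{theorem}\label{thm:main}
Let $I$ be metallic and let $f$ be a filter supported in its interior.
\begin{enumerate}
\item[(i)] We have
\[
 \overline R_{\rm tot}(t)-R_\infty=e^{-\Theta(\sqrt{\ln t})},\qquad \overline R(t)=e^{-\Theta(\sqrt{\ln t})}.
\]
Moreover $R(t)\le e^{-a\sqrt{\ln t}}$ for all large $t$.
\item[(ii)] There is a dense set of energies $\lambda\in I$, each with a neighbourhood $J_\lambda$, with the following property. If $f$ is supported in $J_\lambda$ and $f(\lambda)>0$, then $R(t)=e^{-\Theta(\sqrt{\ln t})}$.
\item[(iii)] The random variables $t^{1/16}|A(t)|^2$, $t\ge1$, are tight. The dwell time $\tau=\int_0^\infty|A(t)|^2dt$ is almost surely finite, and $\Prob(\tau>t)=e^{-\Theta(\sqrt{\ln t})}$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:dos}
Let $I'$ be a non-empty open subinterval of a metallic interval. Then, with $J$ ranging over intervals,
\[
 \sup_{J\subset I',\ |J|\le\epsilon}\nu^c(J)=e^{-\Theta(\sqrt{\ln(1/\epsilon)})}\qquad(\epsilon\to0).
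\]
On $I'$ the measure $\nu^c$ has a density, which belongs to no $L^q(I')$ with $q>1$. Almost surely, $\rho^c$ has a density that belongs to every $L^q(I')$ with $q<\infty$.
\end{theorem}

The next theorem makes these statements unconditional in the two examples. It is proved in Appendix~\ref{app:metal}.

\begin{theorem}\label{thm:metal}
For the Erd\H{o}s--R\'enyi matrix and $0<\theta<2$, the interval $[-\theta\sqrt c,\theta\sqrt c]$ is metallic for all sufficiently large $c$. For the rounded LRP matrix and any $\theta>0$, the interval $[-\theta\Lambda,\theta\Lambda]$ is metallic for all sufficiently large $\Lambda$.
\end{theorem}

One of the bounds needs no assumption on the phase.

\begin{proposition}\label{prop:all}
For every $c>0$ and every filter, $\overline R_{\rm tot}(t)-R_\infty\ge e^{-C\sqrt{\ln t}}$ for all large $t$.
\end{proposition}

\section{The distribution of the level widths}\label{sec:widths}

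In this section and the next, $I$ is metallic, and all estimates are uniform in $z\in I+i(0,1]$. We separate two causes of a small width. The first is the structure of the tree near the site, which does not depend on energy. The second is accidental interference further away, which turns out to be very unlikely.

\subsection{Leads}
For a vertex $x$ and a set of vertices $U$, put
\[
 b_x=(3+|\xi_x|)\prod_{y\in\ch(x)}(1+|h_y|),\qquad L(U)=\sum_{x\in U}\ln b_x .
\]
Let $\partial U$ be the set of children of vertices of $U$ that lie outside $U$. Then $|U|\le L(U)$ and $|\partial U|\le2L(U)$.

Fix a large number $D$. Consider the vertex sets $Y$ with the following property: every $y\in Y$ has $b_y\le D$, and $y$ and each of its children have at least two children in $Y$. A union of such sets has the same property. The elements of the largest one are called \emph{leads}. A vertex is \emph{open} if at least two of its children are leads. Thus a lead and all its children are open. Whether $x$ is a lead, or is open, depends only on $\T_x$.

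An \emph{enclosure} is a finite subtree $U\ni o$ such that all vertices of $\partial U$ are leads. Let $S$ be the component of $o$ after all leads other than $o$ are deleted, and put $L=L(S)$.

\begin{lemma}\label{lem:size}
If $D$ is large enough, then $\Prob(L>\ell)\le Ce^{-a\ell}$. In particular, $S$ is almost surely an enclosure, and $\Prob(o\text{ is a lead})>0$.
\end{lemma}

\begin{proof}
We first truncate the definition at generation $k$. Call a vertex $k$-open if its generation is at least $k$, or if it has two children in $Y_k$. Here $Y_k$ contains all vertices of generation at least $k$. An earlier vertex $y$ belongs to $Y_k$ when $b_y\le D$ and $y$ and all its children are $k$-open. The sets $Y_k$ decrease with $k$. By local finiteness, their intersection consists of leads. Define $S_k$ like $S$, with $Y_k$ in place of the leads. The sets $S_k$ are finite and increasing, and $S\subset\bigcup_kS_k$.

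Call a vertex of a subtree $U$ \emph{thin} if it has at most one child outside $U$. A vertex that is not $k$-open lies outside $Y_k$. If it belongs to $S_k$, it is thin there. So every $y\in S_k\setminus\{o\}$ has $b_y>D$, or is thin, or is the parent of a thin vertex. If $|S_k|=n$, it follows that $S_k$ has at least $(n-1)/3$ thin vertices, or that $L(S_k)\ge\frac{n-1}3\ln D$.

The expected number of subtrees $U\ni o$ with $n$ vertices is $(cn)^{n-1}/n!\le(ec)^n$. By the Mecke formula for Poisson processes, in this count the vertices of $U$ have independent Poisson$(c)$ numbers of further children. So the expected number of such subtrees with at least $(n-1)/3$ thin vertices is at most
\[
 (2ec)^n\big((1+c)e^{-c}\big)^{(n-1)/3}\le C2^{-n},
\]
since $c\ge20$. In the same way, \eqref{eq:moment} gives
\begin{equation}\label{eq:expL}
 \E\sum_{|U|=n}e^{sL(U)}\le C_1^n ,
\end{equation}
with $C_1\geq 2$ independent of $D$. Choose $D$ so that $C_1D^{-s/3}\le1/2$. Then $\Prob(|S_k|=n)\le C2^{-n}$ uniformly in $k$, and hence $\Prob(|S|\ge n)\le C2^{-n}$.

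By \eqref{eq:expL},
\[
 \Prob(L>\ell)\le\Prob(|S|>\epsilon\ell)+\sum_{n\le\epsilon\ell}C_1^ne^{-s\ell},
\]
and a small $\epsilon$ gives the tail bound. Finally, $\T$ is infinite with positive probability while $S$ is finite, so leads occur with positive probability.
\end{proof}

We fix such a $D$. On $\{L\le\ell\}$, the set $\partial S$ consists of at most $2\ell$ leads, all in the first $\ell$ generations. These generations contain at most $\ell c^\ell$ vertices on average. So for any function $X\ge0$ of a tree, and $q,\ell\ge1$,
\begin{equation}\label{eq:sum}
 \E\Big[\one_{L\le\ell}\Big(\sum_{y\in\partial S}X(\T_y)\Big)^q\Big]\le e^{C_q\ell}\,\E\big[\one_{o\text{ lead}}\,X(\T)^q\big].
\end{equation}

\subsection{Widths at the leads}
\begin{lemma}\label{lem:lead}
We have $\Prob(o\text{ is a lead},\ \Phi(g_o)>m)\le C\exp(-am^a)$. In particular, all moments of $\one_{o\text{ lead}}\Phi(g_o)$ are bounded uniformly in $z$.
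\end{lemma}

\begin{proof}
Let $y$ be a lead, and suppose that $y$ and all its children $v$ have width at least $u$. Then $|g_v|^2\le\im g_v/u$. By Cauchy--Schwarz,
\[
 |\Sigma_y|^2\le\Big(\sum_vh_v^2\Big)\sum_vh_v^2|g_v|^2\le D^2\gamma_y/u .
\]
Therefore
\[
 \Phi(g_y)=\Phi(z-\xi_y+\Sigma_y)\le\frac{1+2|z-\xi_y|^2+2|\Sigma_y|^2}{\gamma_y}\le\frac{C_2}u ,
\]
where $C_2>1$ depends only on $I$ and $D$. With $F(u)=\Prob(o\text{ is open},\ \gamma_o<u)$, a union bound gives
\begin{equation}\label{eq:leadF}
 \Prob\big(o\text{ is a lead},\ \Phi(g_o)>C_2/u\big)\le(1+c)F(u).
\end{equation}

Suppose now that $o$ is open and $\gamma_o<u/C_2$. Since $|h_y|\ge1$, two children of $o$ are leads with $\Phi(g_y)>C_2/u$. The number of such children is Poisson with mean at most $c(1+c)F(u)$. Hence $F(u/C_2)\le\frac12(1+c)^4F(u)^2$. Starting from \eqref{eq:metal}, induction gives
\[
 \tfrac12(1+c)^4F(\delta C_2^{-k})\le2^{-2^k}.
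\]
Inserting this into \eqref{eq:leadF} proves the lemma.
\end{proof}

\subsection{Widths inside an enclosure}
Integrality enters through the following lemma, proved in Appendix~\ref{app:arith}.

\begin{lemma}\label{lem:arith}
Let $M$ be a symmetric $n\times n$ integer matrix, and put $\epsilon_M=\prod_x(2+\sum_y|M_{xy}|)^{-4n}$. Distinct eigenvalues of $M$ differ by at least $\epsilon_M$. Let $B$ be a set of indices, and let $\K$ be the smallest $M$-invariant subspace of $\mathbb C^n$ containing $e_b$ for all $b\in B$. Then
\[
 \|(M-z)v\|+\|v|_B\|\ge\tfrac12\epsilon_M\|v\|\qquad\text{for all }v\in\K,\ z\in\mathbb C.
\]
\end{lemma}

Let $U$ be an enclosure. We apply the lemma to $M=H|_U$, with $B$ the set of parents of $\partial U$. For $x\neq o$ we have $2+\sum_y|M_{xy}|\le b_x(1+|h_x|)$, and for $x=o$ the bound is $b_o$. The product over $x\in U$ is at most $e^{2L(U)}$, so
\begin{equation}\label{eq:gap}
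 \epsilon_M\ge e^{-8L(U)^2}.
\end{equation}
The space $\K^\perp\subset\mathbb C^U$ is spanned by eigenvectors of $M$ that vanish on $B$. Extended by zero, they are eigenvectors of $H$.

By the Schur complement formula, the block of $(H-z)^{-1}$ on $U$ is $(M-z-\Xi)^{-1}$. Here $\Xi$ is diagonal and supported on $B$, with $\Xi_b=\sum_{y\in\ch(b)\setminus U}h_y^2g_y$. The matrix $M-z-\Xi$ preserves both $\K$ and $\K^\perp$.

\begin{lemma}\label{lem:res}
Put $Z(z)=\sum_{y\in\partial U}\Phi(g_y(z))$. Then
\[
 \big\|(M-z-\Xi)^{-1}|_\K\big\|\le32\,e^{18L(U)^2}Z(z).
\]
\end{lemma}

\begin{proof}
If $B$ is empty, then $\K=0$. Otherwise let $m=\max_b\Phi(\Xi_b)\ge2$. By \eqref{eq:Phi}, $m\le e^{2L(U)}Z$. Let $v\in\K$ and $u=(M-z-\Xi)v$. The imaginary part of $\langle v,u\rangle$ gives $\sum_b\im\Xi_b\,|v_b|^2\le\|u\|\|v\|$. Hence
\[
 \|v|_B\|^2+\|\Xi v\|^2\le m\|u\|\|v\|.
\]
Lemma~\ref{lem:arith} now gives $\frac12\epsilon_M\|v\|\le\|u\|+(2m\|u\|\|v\|)^{1/2}$. Thus $\|v\|\le32m\epsilon_M^{-2}\|u\|$, and \eqref{eq:gap} finishes the proof.
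\end{proof}

\section{LDOS correlations and return probability}\label{sec:upper}

This section proves all the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:dos}.

\subsection{Moments of the LDOS}
Consider any finite set of leads. By Lemma~\ref{lem:lead} and Fatou's lemma, the corresponding sum $Z$ almost surely satisfies $\liminf_{\eta\to0}\int_IZ(E+i\eta)^2dE<\infty$. Now let $\phi$ belong to the space $\K$ of an enclosure. By Lemma~\ref{lem:res}, the Poisson integrals of the spectral measure of $\phi$ are bounded in $L^2(I)$ along a sequence $\eta\to0$. Weak compactness gives:
\begin{equation}\label{eq:ac}
 \text{the spectral measure of every }\phi\in\K\text{ is absolutely continuous inside }I.
\end{equation}

Take $U=S$, and let $\phi$ be the projection of $e_o$ on $\K$. Inside $I$, the measure $\rho$ then consists of atoms at eigenvalues of $M$, together with $\rho^c(dE)=\varrho(E)\,dE$, where
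\[
 \varrho(E)=\frac1\pi\im\mathcal G(E+i0),\qquad \mathcal G(z)=\langle\phi,(M-z-\Xi)^{-1}\phi\rangle .
\]
The atoms lie in the countable set of algebraic integers. So $\nu^c=\E\rho^c$ inside $I$, with density $\E\varrho$. Lemmas~\ref{lem:lead} and~\ref{lem:res}, the bound \eqref{eq:sum} and Fatou's lemma give
\begin{equation}\label{eq:Lq}
 \E\Big[\one_{L\le\ell}\int_I\varrho(E)^q\,dE\Big]\le e^{C_q\ell^2}\qquad(q,\ell\ge1).
\end{equation}
In particular, $\varrho\in L^q(I)$ almost surely for every $q<\infty$.

We will use one optimisation repeatedly. For fixed $\kappa>0$, let $\ell$ be a small multiple of $\sqrt{\ln t}$. Then Lemma~\ref{lem:size} gives, for large $t$,
\begin{equation}\label{eq:opt}
 \Prob(L>\ell)+e^{C\ell^2}t^{-\kappa}\le e^{-a\sqrt{\ln t}} .
\end{equation}
Three upper bounds follow from \eqref{eq:Lq} and \eqref{eq:opt}.

\emph{Density of states.} For $J\subset I'$ we have $\rho^c(J)\le\min(1,|J|^{1/2}\|\varrho\|_{L^2(I)})$. This gives the upper bound in Theorem~\ref{thm:dos}.

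\emph{Dwell time.} Plancherel's identity gives $\tau=\pi\int f^2\varrho^2<\infty$. Markov's inequality on $\{L\le\ell\}$ then gives the upper bound on $\Prob(\tau>t)$.

\emph{Time average.} The double integral in \eqref{eq:abel} is at most one. By \eqref{eq:gap}, pairs of distinct atoms contribute at most $e^{16L^2}t^{-2}$. By Cauchy--Schwarz, all other pairs contribute at most $Ct^{-1/2}\|\varrho\|_{L^2(I)}$. Hence
\[
 \overline R(t)\le\overline R_{\rm tot}(t)-R_\infty\le e^{-a\sqrt{\ln t}}.
\]

\subsection{Return probability at a fixed time}
To remove the time average we compare two nearby energies. The following lemma is proved in Appendix~\ref{app:two}.

\begin{lemma}\label{lem:two}
For small $\omega>0$, uniformly in $0<\eta\le1$,
\[
 \int_{I\cap(I-\omega)}\E\Big[\one_{o\text{ lead}}\,|g_o(E+\omega+i\eta)-g_o(E+i\eta)|^2\Big]dE\le C\omega^{1/16}.
\]
\end{lemma}

The resolvent identity and Lemma~\ref{lem:res} give
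\[
 |\mathcal G(z+\omega)-\mathcal G(z)|\le e^{CL^2}Z(z)Z(z+\omega)\Big(\omega+\sum_{y\in\partial S}|g_y(z+\omega)-g_y(z)|\Big).
\]
Apply H\"older's inequality with exponents $4,4,2$. Then use \eqref{eq:sum} with Lemmas~\ref{lem:lead} and~\ref{lem:two}, and let $\eta\to0$ by Fatou's lemma. The result is
\[
 \E\Big[\one_{L\le\ell}\int_{I\cap(I-\omega)}|\varrho(E+\omega)-\varrho(E)|\,dE\Big]\le e^{C\ell^2}\omega^{1/32}.
\]
For $\omega=\pi/t$, a shift of the integration variable shows that $2|A(t)|\le\int|(f\varrho)(E+\omega)-(f\varrho)(E)|\,dE$. Since $f$ is Lipschitz and supported inside $I$, for large $t$ we get
\begin{equation}\label{eq:At}
 \E\big[\one_{L\le\ell}|A(t)|\big]\le e^{C\ell^2}t^{-1/32}.
\end{equation}
As $|A|\le1$, \eqref{eq:opt} gives $R(t)\le e^{-a\sqrt{\ln t}}$. Using \eqref{eq:At} with large fixed $\ell$ gives the tightness in Theorem~\ref{thm:main}(iii).

\section{Narrow resonances}\label{sec:lower}

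We now prove the lower bounds. We use finite trees on which all potentials equal $\xi_*$ and all weights equal $h_*$. After an affine change of the energy variable, we may take $\xi_*=0$ and $h_*=1$ in this section. The Hamiltonian $H_{\mathsf W}$ of such a tree $\mathsf W$ is then its adjacency matrix. Define the dense set
\[
 \mathcal E=\Big\{2\sqrt d\cos\frac{\pi j}{k+1}:\ d\ge16,\ k\ge2,\ 1\le j\le k\Big\}\setminus\{0\},
\]
where $d,k,j$ are integers.

\subsection{Construction}
\begin{proposition}\label{prop:trap}
Let $\lambda\in\mathcal E$, and let $J_0$ be a sufficiently small closed interval centred at $\lambda$. For all large $n$ there is a tree $\mathsf W$ with at most $Cn$ vertices and degrees at most $C$. It has vertices $x,w$ at distance at least $n-1$, and a real unit eigenvector $\psi$ with eigenvalue $\lambda_n$, such that:
\begin{enumerate}
\item[(a)] $|\lambda_n-\lambda|\le2^{-n}$, $\ \psi(x)^2\ge a/n$, and $|\psi(w)|\le\epsilon_n:=2^{-n^2/2}$;
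\item[(b)] $\one_{J_0}(H_{\mathsf W})e_w$ is a non-zero multiple of $\psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
For a finite rooted tree $\mathsf T$, let $g_{\mathsf T}(E)$ be the Green function at the root, and put $u_{\mathsf T}=-1/g_{\mathsf T}$. Write $[\mathsf T_1,\dots,\mathsf T_m]$ for a new root with the given branches. Write $\mathsf T\triangleleft\mathsf X$ for $\mathsf T$ with one more branch $\mathsf X$ at its root. By \eqref{eq:cavity},
\[
 u_{[\mathsf T_1,\dots,\mathsf T_m]}=E+\sum_ig_{\mathsf T_i},\qquad u_{\mathsf T\triangleleft\mathsf X}=u_{\mathsf T}+g_{\mathsf X}.
\]
Each $u_{\mathsf T}$ is rational and has slope at least one. At each pole it jumps from $+\infty$ to $-\infty$.

Let $\lambda=2\sqrt d\cos(\pi j/(k+1))$. Let $\mathsf P=[\mathsf Q,\dots,\mathsf Q]$ be the complete $d$-ary tree with $k$ levels. Its radial eigenvectors show that $g_{\mathsf P}$ has a pole at $\lambda$. Thus $u_{\mathsf P}(\lambda)=0$, and $r:=g_{\mathsf Q}(\lambda)=-\lambda/d$ satisfies $0<|r|<1/2$.

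\emph{Step 1: a level exponentially close to $\lambda$.} Define
\[
 \mathsf X_0=\mathsf Q,\qquad \mathsf X_{i+1}=\mathsf P\triangleleft[\mathsf Q\triangleleft\mathsf X_i,\mathsf Q,\dots,\mathsf Q],
\]
with $d$ branches in the bracket. Each step adds a fixed number of vertices. With $y=g_{\mathsf X_i}$, the rules above give
\[
 g_{\mathsf X_{i+1}}=\frac{\tilde u}{1-u_{\mathsf P}\tilde u},\qquad \tilde u=u_{\mathsf P}+\frac{g_{\mathsf Q}^2\,y}{1-g_{\mathsf Q}\,y}.
\]
At $E=\lambda$ this is the map $y\mapsto r^2y/(1-ry)$. On $[-1,1]$ it at least halves $|y|$, and it vanishes only at $y=0$. So $0<|g_{\mathsf X_i}(\lambda)|\le2^{-i}$. By continuity, the map preserves $[-1,1]$ for all $E\in J_0$ if $J_0$ is small. So $|g_{\mathsf X_i}|\le1$ on $J_0$ for every $i$.

Put $V(E)=E+g_{\mathsf P}(E)$. We take $J_0$ so small that $u_{\mathsf P}$ has no pole in it, and $\mathsf P$ has no eigenvalue in it other than $\lambda$. We also require $V\ge2$ at its left end and $V\le-2$ at its right end.

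Let $\mathsf W_0=\mathsf P\triangleleft\mathsf X_n$. The function $u_{\mathsf W_0}=u_{\mathsf P}+g_{\mathsf X_n}$ has no pole in $J_0$ and has slope at least one. For large $n$ it therefore has exactly one zero $E_0$ there, and $0<|E_0-\lambda|\le2^{-n}$.

\emph{Step 2: a barrier.} Let $\mathsf W_i=[\mathsf W_{i-1},\mathsf P]$, and denote the root of $\mathsf W_i$ by $w_i$. We claim that $g_{\mathsf W_i}$ has exactly one pole $E_i$ in $J_0$, with $0<|E_i-\lambda|\le2^{-n}$. We also claim that $g_{\mathsf W_i}\ge-1$ at the left end of $J_0$, and $g_{\mathsf W_i}\le1$ at the right end.

This holds for $i=0$. Assume it for $i-1$. Then $u_{\mathsf W_i}=V+g_{\mathsf W_{i-1}}$ is at least $1$ at the left end and at most $-1$ at the right end. Its only poles in $J_0$ are $\lambda$ and $E_{i-1}$. So it has exactly one zero in $J_0$, strictly between these poles. This proves the claim.

Set $\mathsf W=\mathsf W_n$, $w=w_n$ and $\lambda_n=E_n$. Let $\psi$ be the normalised projection of $e_w$ on the eigenspace of $\lambda_n$. The claim gives (b).

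\emph{Step 3: decay through the barrier.} Since $\lambda_n$ is not an eigenvalue of $\mathsf P$, we can eliminate the side branches from the eigenvalue equation. With $\psi(w_{n+1})=0$, this gives
\[
 \psi(w_{i-1})+\psi(w_{i+1})=V(\lambda_n)\,\psi(w_i),\qquad1\le i\le n .
\]
For large $n$ we have $|V(\lambda_n)|\ge a/|\lambda_n-\lambda|\ge1+2^{n/2}$. Downward induction gives $|\psi(w_i)|\le2^{-n/2}|\psi(w_{i-1})|$. Hence $|\psi(w)|\le\epsilon_n$.

On the copy of $\mathsf P$ attached to $w_i$, the norm of $\psi$ is at most $|\psi(w_i)|/|\lambda_n-\lambda|\le C|\psi(w_{i-1})|$. So $|\psi|\le C2^{-n/2}$ outside $\mathsf W_1$. A vertex $x$ that maximises $|\psi|$ has $\psi(x)^2\ge1/|\mathsf W|$. It therefore lies in $\mathsf W_1$, at distance at least $n-1$ from $w$.
\end{proof}

\subsection{Coupling to a lead}
Let $\lambda\in\mathcal E$ lie inside a metallic interval $I$, and take $J_0$ inside $I$. Consider the event $\mathcal A_n$ that $\T$ consists of $\mathsf W$, rooted at $o=x$, and one further branch. This branch is joined to $w$ by an edge of weight one, and its first vertex is a lead. The degrees in $\mathsf W$ are bounded and leads have positive probability. Hence
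\begin{equation}\label{eq:cost}
 \Prob(\mathcal A_n)\ge e^{-Cn}.
\end{equation}

On this event $\mathsf W$ is an enclosure with $B=\{w\}$, and $\psi\in\K$ by (b). Also $\|(H-\lambda_n)\psi\|\le\epsilon_n$. Let $\Pi$ be the projection on the continuous subspace of $H$. By \eqref{eq:ac}, $\Pi\psi=\psi+O(\epsilon_n)$.

Fix a smooth function $\varphi$ supported in $J_0$ and equal to one on a neighbourhood $J_\lambda$ of $\lambda$. Since $o$ is at distance at least $n-1$ from $w$, Duhamel's formula and Taylor's formula give
\[
 \|e^{iuH}e_o-e^{iuH_{\mathsf W}}e_o\|\le|u|\sup_{|u'|\le|u|}|\langle e_w,e^{iu'H_{\mathsf W}}e_o\rangle|\le|u|\frac{(C|u|)^{n-1}}{(n-1)!}.
\]
This is exponentially small for $|u|\le an$. The Fourier transform of $\varphi$ decays faster than any power, so
\[
 \varphi(H)e_o=\varphi(H_{\mathsf W})e_o+O(n^{-2}).
\]
By (b), the vector $\varphi(H_{\mathsf W})e_o-\psi(o)\psi$ is a sum of eigenvectors of $H_{\mathsf W}$ that vanish at $w$. These are eigenvectors of $H$, so $\Pi$ annihilates them. Therefore $\Pi\varphi(H)e_o=\psi(o)\psi+O(n^{-2})$. It follows that, uniformly over Borel functions $|F|\le1$ supported in $J_\lambda$,
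\begin{equation}\label{eq:peak}
 \int F\,d\rho^c=\psi(o)^2\langle\psi,F(H)\psi\rangle+O(n^{-2}).
\end{equation}

Given a large $t$, choose $n=\lceil2\sqrt{\log_2t}\,\rceil$. Then $\epsilon_n\le t^{-2}$, and \eqref{eq:cost} reads $\Prob(\mathcal A_n)\ge e^{-C\sqrt{\ln t}}$.

\emph{Fixed time.} Let $f$ be supported in $J_\lambda$ with $f(\lambda)>0$, and put $F(E)=f(E)e^{-iEt}$. The Lipschitz constant of $F$ is at most $C+t$, so
\[
 \|F(H)\psi-F(\lambda_n)\psi\|\le(C+t)\epsilon_n\to0 .
\]
By \eqref{eq:peak}, $|A(t)|\ge a/n$ on $\mathcal A_n$. This proves Theorem~\ref{thm:main}(ii).

\emph{Density of states.} Let $J$ be the non-random interval of length $1/t$ centred at $\lambda_n$. Then $\langle\psi,\one_J(H)\psi\rangle\to1$, so $\rho^c(J)\ge a/n$ on $\mathcal A_n$. Choosing $\lambda\in I'$ gives $\nu^c(J)\ge e^{-C\sqrt{\ln t}}$. A density in $L^q(I')$ with $q>1$ would instead give $\nu^c(J)\le Ct^{-(1-1/q)}$. This completes the proof of Theorem~\ref{thm:dos}.

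\emph{General filters.} Choose $\lambda\in\mathcal E$ with $f(\lambda)>0$. Keeping only $J\times J$ in the integral for $\overline R(t)$ gives $\overline R(t)\ge an^{-2}\Prob(\mathcal A_n)$. Next, the interval of length $4t^{-2}$ centred at $\lambda_n$ carries at least $3/4$ of the spectral measure of $\psi$. On $\mathcal A_n$ its $\rho^c$-mass is therefore at least $a/n$. By Cauchy--Schwarz, $\tau\ge at^2/n^2>t$ on $\mathcal A_n$. This completes the proof of Theorem~\ref{thm:main}.

\subsection{A double well}
We prove Proposition~\ref{prop:all}. Choose $\lambda\in\mathcal E$ with $f(\lambda)>0$, and take $n$ and $J$ as above. For any $c>0$, with probability at least $e^{-Cn}$, the tree consists of two copies of $\mathsf W$ with their vertices $w$ joined, and $o$ is a copy of $x$.

By reflection symmetry, $\rho=\frac12(\rho_++\rho_-)$. Here $\rho_\pm$ is the spectral measure at $e_x$ of $H_\pm=H_{\mathsf W}\pm e_we_w^*$. Let $\K$ be the cyclic subspace of $e_w$, which is the same for $H_+$ and $H_-$. Their eigenvectors in $\K$ do not vanish at $w$. Real eigenvectors $v_\pm$ with a common eigenvalue would satisfy $2v_+(w)v_-(w)=0$. So the spectra of $H_+|_\K$ and $H_-|_\K$ are disjoint.

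We have $\psi\in\K$ and $\|(H_\pm-\lambda_n)\psi\|\le t^{-2}$. So the part of $\rho_\pm$ coming from $\K$ gives $J$ mass at least $(|\psi(x)|-2/t)^2\ge a/n$. The double integral in \eqref{eq:abel} is then at least $a/n^2$ on this event, which proves the proposition.

\section{Discussion}\label{sec:disc}

The square root comes from using one resonance twice. A side branch with eigenvalue $\lambda$ acts on its parent as a potential of order $1/|E-\lambda|$. With $O(n)$ sites one can place a level within $e^{-n}$ of $\lambda$. For that level, every further copy of the side branch is a barrier of height $e^n$. Because the entries are discrete, each copy costs only a constant factor in probability. So $n$ copies give a lifetime $e^{\Theta(n^2)}$ at a total cost $e^{-O(n)}$. Lemma~\ref{lem:arith} shows that no integer structure does substantially better.

The principle of \cite{LT}, that rare small widths control the averaged decay, thus remains correct here, but the resulting law is different. At imaginary frequency $i\varkappa$, the LDOS correlation function of the extended states does not saturate. It grows as $\varkappa^{-1}e^{-\Theta(\sqrt{\ln(1/\varkappa)})}$, close to the $\varkappa^{-1}$ of a localised phase. Yet the dwell time $\tau$ is finite in almost every sample. Very slow averaged relaxation is therefore not by itself evidence of localisation or of critical states.

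Our results take $t\to\infty$ at a fixed grid, so they do not contradict the prediction of \cite{LT} for the unrounded ensemble. The structures used have probability exponentially small in $c$, and we expect the regime to start very late when $c$ is large. We have not determined the constant in front of $\sqrt{\ln t}$. The upper bound is proved only in metallic windows. The lower bound without time averaging is proved only for the filters of Theorem~\ref{thm:main}(ii).

\appendix

\section{Separation of eigenvalues of integer matrices}\label{app:arith}

We prove Lemma~\ref{lem:arith}. Put $\mathcal H=\prod_x(2+\sum_y|M_{xy}|)$. Let $\sigma$ be a diagonal matrix supported on $B$ with entries in $\{0,1\}$. Let $\lambda_1,\dots,\lambda_r$, with $r\le2n$, be the distinct eigenvalues of $M'=M\oplus(M+\sigma)$.

Hadamard's inequality for $1+M'^2$ gives $\prod_i(1+\lambda_i^2)^{1/2}\le\mathcal H^2$. The minimal polynomial of $M'$ is monic with integer coefficients and simple roots. So its discriminant is a non-zero integer, and
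\[
 \prod_{i<j}\frac{|\lambda_i-\lambda_j|}{(1+\lambda_i^2)^{1/2}(1+\lambda_j^2)^{1/2}}\ge\mathcal H^{-2(r-1)}\ge\epsilon_M .
\]
Each factor is at most one. Hence $|\lambda_i-\lambda_j|\ge\epsilon_M$ for $i\ne j$. This includes the first assertion of the lemma.

For the second assertion, we may assume that $\re z$ is within $\epsilon_M/2$ of an eigenvalue $\lambda$ of $M$; otherwise it is immediate. For complex diagonal $\sigma$ supported on $B$, consider
\[
 p(\sigma)=\det\big((M+\sigma-\lambda)|_\K\big).
\]
This polynomial is affine in each $\sigma_b$, since each is a rank-one perturbation.

It does not vanish when all $\sigma_b=i$. Indeed, taking the imaginary part of the quadratic form shows that a null vector vanishes on $B$. It is then an eigenvector of $M$ orthogonal to $\K$, and it also lies in $\K$, so it is zero.

A non-zero polynomial that is affine in each variable is non-zero at some $\sigma\in\{0,1\}^B$. For this $\sigma$, every eigenvalue of $(M+\sigma)|_\K$ differs from $\lambda$, hence by at least $\epsilon_M$. For $v\in\K$ we conclude that
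\[
 \|(M-z)v\|+\|v|_B\|\ge\|(M+\sigma-z)v\|\ge\tfrac12\epsilon_M\|v\| .
\]

\section{The Green function at two nearby energies}\label{app:two}

We prove Lemma~\ref{lem:two}. A prime denotes the value at $z+\omega$. For a child $y$ of the root, put
\[
 \alpha_y=h_y^2(\im g_y\im g_y')^{1/2},\qquad \Delta_y=h_y^2(g_y'-g_y).
\]
Let $\hat g_y$ be the Green function at $o$ with the branch $\T_y$ removed. Sums over $v$ below run over the children of $o$. By \eqref{eq:cavity} and Cauchy--Schwarz,
\[
 g_o=\frac{\hat g_y}{1-h_y^2g_y\hat g_y},\qquad
 \hat g_y'-\hat g_y=\hat g_y\hat g_y'\Big(\omega+\sum_{v\ne y}\Delta_v\Big),\qquad
 (\im\hat g_y\im\hat g_y')^{1/2}\ge|\hat g_y\hat g_y'|\sum_{v\ne y}\alpha_v .
\]

\emph{A symmetry.} By the Mecke formula, in an expectation of a sum over $y$ the trees $\T_y$ and $\T\setminus\T_y$ act as independent copies of $\T$. So they may be exchanged. We apply this to
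\[
 \frac{h_y^2(\im g_y\im g_y')^{1/2}\,|\hat g_y'-\hat g_y|}{|1-h_y^2g_y\hat g_y|\,|1-h_y^2g_y'\hat g_y'|}
\]
and obtain
\[
 \E\,|g_og_o'|\sum_y\alpha_y\Big|\omega+\sum_{v\ne y}\Delta_v\Big|\ \ge\ \E\,|g_og_o'|\sum_y\alpha_y\sum_{v\ne y}|\Delta_v| .
\]
The resolvent identity gives $|\Delta_v|\le\omega\alpha_v/\eta$. We also have
\[
 |g_og_o'|\Big(\sum_y\alpha_y\Big)^2\le1,\qquad |g_og_o'|\sum_y\alpha_y\le(\im g_o\im g_o')^{1/2}.
\]
So both expectations are finite. With $\mathcal N(E)=\E(\im g_o+\im g_o')$, we get
\begin{equation}\label{eq:defect}
 \E\,|g_og_o'|\sum_y\alpha_y\Big(\sum_{v\ne y}|\Delta_v|-\Big|\sum_{v\ne y}\Delta_v\Big|\Big)\le\omega\,\mathcal N(E),\qquad \int\mathcal N(E)\,dE\le2\pi .
\end{equation}

Call a tree $m$-regular if its root Green function has $\Phi(g)\le m$ and $\Phi(g')\le m$. Write $\zeta=g'-g$. By Lemmas~\ref{lem:size} and~\ref{lem:lead}, for some fixed $m_0$ a tree is $m_0$-regular with probability at least $a$.

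All terms in \eqref{eq:defect} are non-negative. Keep only the event that $\xi_o=\xi_*$ and $o$ has exactly three children, each with weight $h_*$. Require the branch $y$ to be $m_0$-regular and the other two to be $m$-regular, where $m\ge m_0$. Then $|g_og_o'|\alpha_y\ge am^{-2}$. So two independent trees satisfy
\begin{equation}\label{eq:pair}
 \E\Big[\one_{\text{both }m\text{-regular}}\big(|\zeta_1|+|\zeta_2|-|\zeta_1+\zeta_2|\big)\Big]\le Cm^2\omega\,\mathcal N(E).
\end{equation}

\emph{Rotating the phase.} Take $m=\omega^{-1/32}$, and let $p$ be the probability that a tree is $m$-regular with $|\zeta|\ge\sqrt\omega$. Extend such a tree by a new root with potential $\xi_*$, joined to the old root with weight $h_*$. The new tree is $\beta^{-1}$-regular, where $\beta=1/(C_3m)$ and $C_3\geq1$ is a constant. Its Green functions $\tilde g,\tilde g'$ therefore have modulus at least $\beta$ and argument in $[2\beta,\pi-2\beta]$. Moreover
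\[
 \tilde\zeta=\tilde g\tilde g'(\omega+h_*^2\zeta).
\]
For small $\omega$ we have $\sqrt\omega\le\beta/2$. Then $|\tilde\zeta|\ge\beta^2\sqrt\omega/2$, and the angle between $\tilde\zeta$ and $\zeta$ is at least $3\beta$.

By averaging, there is an arc of length $\beta$ such that the event defining $p$, with $\arg\zeta$ in this arc, has probability at least $\beta p/2\pi$. In \eqref{eq:pair}, with $\beta^{-1}$ in place of $m$, let the first tree belong to this event. Let the second be an extension of a tree belonging to it. Together these conditions have probability at least $a\beta^2p^2$. They force the angle $\vartheta$ between $\zeta_1$ and $\zeta_2$ to be at least $2\beta$. Hence
\[
 |\zeta_1|+|\zeta_2|-|\zeta_1+\zeta_2|\ge\tfrac12\min(|\zeta_1|,|\zeta_2|)(1-\cos\vartheta)\ge a\beta^4\sqrt\omega .
\]
It follows that $p^2\le Cm^8\sqrt\omega\,\mathcal N=C\omega^{1/4}\mathcal N$.

On $m$-regular trees $|\zeta|\le2m$. By Lemma~\ref{lem:lead}, leads that are not $m$-regular contribute at most $C\omega$ to the second moment of $\zeta$. Therefore
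\[
 \E\big[\one_{o\text{ lead}}|\zeta|^2\big]\le C\omega+4m^2p\le C\omega+C\omega^{1/16}\sqrt{\mathcal N(E)} .
\]
Integration over $E$ proves the lemma.

\section{Applicability of the metallic condition}\label{app:metal}

We prove Theorem~\ref{thm:metal}. In the Erd\H{o}s--R\'enyi case put $\Lambda=\sqrt c$. In both cases we work with $H/\Lambda$ and $z\in[-\theta,\theta]+i(0,1]$. We drop the subscript $o$ and let $\xi$ denote the rescaled potential. Constants here do not depend on $\Lambda$.

For $\re r\ge0$ put $\Psi_\Lambda(r)=c\,\E(1-e^{-rh^2/\Lambda^2})$. As $\Lambda\to\infty$, this converges locally uniformly to
\[
 \Psi(r)=r\quad\text{(Erd\H{o}s--R\'enyi)},\qquad \Psi(r)=h_0^\mu\,\Gamma(1-\mu/2)\,r^{\mu/2}\quad\text{(LRP)}.
\]
Let $\mathcal T_\Lambda(z)=\E[1/\Phi(g)]$. For $r>0$, concavity gives
\[
 \Psi_\Lambda(r\im g)\ge\min(1,\im g)\Psi_\Lambda(r)\ge\Psi_\Lambda(r)/\Phi(g).
\]
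The Laplace transform of the Poisson sum $\gamma=\im\Sigma$ then yields
\begin{equation}\label{eq:lap}
 \Prob(|g|\ge r)\le\Prob(\gamma\le1/r)\le e\,\E e^{-r\gamma}\le\exp\big[1-\mathcal T_\Lambda(z)\Psi_\Lambda(r)\big].
\end{equation}
It suffices to prove $\mathcal T_\Lambda\ge\epsilon$ for all $z$ and all large $\Lambda$, with $\epsilon>0$ fixed. Indeed, choosing $r$ with $\Psi_\Lambda(r)\ge c/2$ then bounds \eqref{eq:lap} by $e^{1-\epsilon c/2}$. This is below $(1+c)^{-4}$ for large $c$.

On the line $\im z=1$ we have $|g|\le1$. So $\Sigma$ is tight there, and $\mathcal T_\Lambda\ge\epsilon_0>0$ for large $\Lambda$. Fix $\epsilon<\epsilon_0$ and suppose the desired bound fails along a sequence $\Lambda\to\infty$. By continuity there are points $z_\Lambda$ with $\mathcal T_\Lambda(z_\Lambda)=\epsilon$.

At these points, \eqref{eq:lap} shows that $g$ is tight and that $\Psi_\Lambda(|g|)$ has a uniform exponential tail. Pass to a subsequence along which $z_\Lambda\to z$ and $g$ converges in law. For a real linear functional $l$ on $\mathbb C$,
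\[
 \E e^{il(\Sigma)}=\exp\big[-\E\Psi_\Lambda(-il(g))\big],\qquad |\Psi_\Lambda(-il(g))|\le3(1+\|l\|)\Psi_\Lambda(|g|).
\]
By uniform integrability, $\Sigma$ converges in law, and the same formula holds in the limit with $\Psi$. By \eqref{eq:lap}, the limit has $\im\Sigma>0$ almost surely. So the limits satisfy
\[
 g\overset{d}{=}(\xi-z-\Sigma)^{-1},\qquad \E[1/\Phi(g)]=\epsilon,
\]
with $\xi$ independent of $\Sigma$. We show that every such solution has $\E[1/\Phi(g)]\ge\epsilon_1$, where $\epsilon_1>0$ does not depend on $\epsilon$. Taking $\epsilon<\epsilon_1$ then gives a contradiction.

In the Erd\H{o}s--R\'enyi case, $\xi=0$ and $\Sigma=\E g$. So $g$ is the root of $g^2+zg+1=0$ in the upper half-plane. The function $\Phi$ of this root is bounded on $[-\theta,\theta]+i[0,1]$, because $\theta<2$.

In the LRP case we use the self-consistency argument of \cite{LT}, as an inequality. Put $\alpha=\mu/2\in(1/2,1)$. Then $\Sigma=\sum_jw_jg_j$, where the $w_j$ are the jumps of an $\alpha$-stable subordinator on $[0,1]$ and the $g_j$ are independent copies of $g$. There is a fixed positive stable variable $\mathcal S$ such that
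\[
 \sum_jw_j|g_j|\overset d=(\E|g|^\alpha)^{1/\alpha}\mathcal S,\qquad \im\Sigma\overset d=\kappa^{1/\alpha}\mathcal S,\qquad \kappa:=\E(\im g)^\alpha>0 .
\]
Since $P_D$ is bounded and $\alpha<1$, we have $\E|g|^\alpha\le C$. So with probability at least $1/2$, both $|\Sigma|\le C$ and $\im\Sigma\ge a\kappa^{1/\alpha}$.

On this event put $b=\im(z+\Sigma)\le C$, and integrate over $|\xi-\re(z+\Sigma)|\le b$. There $\im g\ge1/(2b)$ and $P_D\ge a$. Hence $\kappa\ge a\kappa^{(1-\alpha)/\alpha}$. Since $\alpha>1/2$, this forces $\kappa\ge a$. The same event now gives $\E[1/\Phi(g)]\ge\epsilon_1$, which completes the proof.

\end{document}
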